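# Forest Harvesting with Many Treatments: The Limit of the Minimum Cut Approach on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Pathria used a minimum cut to solve two harvesting problems in which each cell of a grid is either cut or left standing. We determine how far this approach extends when a cell has more than two options. The forest is a complete rectangular grid of $n$ cells. Each cell receives one of a fixed finite set of treatments, with arbitrary benefits. Adjacent cells are charged according to one fixed symmetric table, which may prohibit some combinations.

We identify a property of the table, being *locally Monge*, that can be tested in polynomial time. For a table with this property, a constant number of minimum cuts yields an optimal plan. For every other table the problem is strongly NP-hard and, under the Exponential Time Hypothesis, cannot be solved in time $2^{o(\sqrt n)}$. This matches dynamic programming up to the constant in the exponent.

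For example, suppose that every cell must be cut once in $T$ periods, with neighbors at least $g$ periods apart. The problem is solvable by minimum cuts for $T\le 3g$ and is NP-hard for $T>3g$.

**Additional Keywords:** harvest scheduling, exclusion period, minimum cut, Monge matrix, complexity dichotomy

## Introduction

Suppose that a forest has been divided into a rectangular grid of cells, and that a treatment must be chosen for each cell. A treatment may be a harvest date, a thinning regime, or a decision to leave the stand alone. Timber values differ from cell to cell, while a single habitat regulation says which treatments may be placed side by side, and at what penalty.

Hochbaum and Pathria (1997) solved two such problems, each with two treatments, by a minimum cut. They closed by asking whether their ideas extend to other harvesting problems, and mentioned multi-period scheduling and exclusion periods. We answer this for every symmetric pairwise regulation on a complete grid. Two examples will guide us.

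**Problem 1: A Finite Horizon.** Every cell is cut in exactly one of the periods $1,\dots,T$. Adjacent cells must be cut at least $g\ge1$ periods apart.

**Problem 2: A Fixed Rotation.** Every cell is cut once every $R$ periods, so its treatment is a residue modulo $R$. The residues of adjacent cells must be at cyclic distance at least $g$.

Minimum cuts solve these problems when $T\le3g$ and $R<4g$, respectively. Beyond these limits both are NP-hard.

The closest earlier results classify such problems when the adjacency graph may be chosen freely. Gutin, Hell, Rafiey and Yeo (2008) treated a symmetric table of prohibitions, and Kolmogorov and Živný (2013) treated general penalties. Fulla and Živný (2017) proved that, with arbitrary benefits, requiring planarity creates no new tractable cases.

These results do not settle the problem on a complete grid, where no border can be omitted and a gadget must be surrounded by a feasible plan. Indeed, the answer is different. Problem 1 with $T=3$ and $g=1$ is tractable on complete grids, whereas Demange and de Werra (2013) proved it NP-hard on subgrids. They also proved that list coloring of complete grids with four colors is NP-complete, which gives the case $g=1$ of our lower bound for Problem 1.

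We borrow several ideas.

- The graph of linked pairs comes from Takhanov (2010) and Kolmogorov and Živný (2013). For finite penalties, Kolmogorov, Thapper and Živný (2015) showed how to pass from an orientation of pairs to a linear order.
- The minimum cut network for Monge penalties is standard (Ishikawa 2003, Cohen *et al.* 2004).
- Lifting three-colorings of a grid to heights goes back to Lenard (see Lieb 1967). Together with that network, it handles $T=3$, $g=1$. Related liftings are used for general grid homomorphisms by Gangloff, Hellouin de Menibus and Oprocha (2022). The ratio 4 also arises in the reconfiguration of circular colorings (Brewster *et al.* 2016).
- Bożyk *et al.* (2022) described a structure like that of our Lemma 3, for graphs in which short induced cycles are also excluded.

Our contribution is the complete classification. It shows that lifting and then cutting is the only source of tractability on the grid, unless $\mathsf P=\mathsf{NP}$.

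We first state the problem and the theorem. We then show that a certain configuration in the table implies hardness. Next we prove that a table without it can be unrolled into a Monge table, to which minimum cuts apply. Finally, we return to the two scheduling problems.

## Formal Description of the Problem

Let $\Sigma$ be a finite set of treatments. A *rule* is a symmetric function $P:\Sigma\times\Sigma\to\mathbb Q\cup\{\infty\}$. Two treatments are *compatible* if their penalty is finite. The rule is fixed, and constants in $O(\cdot)$ may depend on it.

**Problem Name:** *Forest Harvesting under Rule $P$*

**Instance:** *A $p\times q$ grid graph $G=(V,E)$ with $n=pq\ge2$ cells, a rational benefit $W_v(a)$ for each cell $v$ and treatment $a$, and a rational weight $C_e\ge0$ for each border $e$.*

**Optimization Problem:** *A plan $f:V\to\Sigma$ is feasible if adjacent cells receive compatible treatments. Find a feasible plan, if there is one, that maximizes*

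$$\sum_{v\in V}W_v(f(v))-\sum_{e=\{u,v\}\in E}C_e\,P(f(u),f(v)).$$

The *Generalized Independent Set* problem of Hochbaum and Pathria is the case $\Sigma=\{0,1\}$, $P(a,b)=ab$.

The *compatibility graph* $B$ is bipartite, with a copy of $\Sigma$ on each side. Vertices on opposite sides are adjacent if they are compatible. We write $N(z)$ for the neighborhood of $z$.

Let $A$ and $A'$ be linearly ordered sets of vertices on opposite sides. We say that $P$ is *Monge* on $A\times A'$ if

$$P(a,c)+P(b,d)\le P(a,d)+P(b,c)\tag{1}$$

whenever $a<b$ in $A$ and $c<d$ in $A'$. Here $\infty\le\infty$ is allowed.

**Definition:** The rule $P$ is *locally Monge* if each neighborhood $N(z)$ in $B$ can be given its own linear order $<_z$, so that $P$ is Monge on $N(z)\times N(z')$ for every edge $zz'$.

**Definition:** A *tripod* $(o;\,y_1,y_2,y_3;\,x_1,x_2,x_3)$ in a bipartite graph consists of a vertex $o$, three distinct neighbors $y_i$ of $o$, and vertices $x_i$ with the following property. Among $y_1,y_2,y_3$, the vertex $x_i$ is adjacent either to $y_i$ alone or to exactly the other two.

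**Theorem 1** *Let $P$ be a rule.*

*(a) If $P$ is not locally Monge, then Forest Harvesting under Rule $P$ is strongly NP-hard, even on square grids with all $C_e=1$. Under the Exponential Time Hypothesis it has no $2^{o(\sqrt n)}$ time algorithm.*

*(b) If $P$ is locally Monge, then the problem reduces to $O(1)$ minimum cuts in networks with $O(n(p+q))$ nodes and arcs.*

*(c) Whether $P$ is locally Monge can be decided in time polynomial in the size of its table. A rule with values in $\{0,\infty\}$ is locally Monge if and only if $B$ has no tripod.*

Dynamic programming along the longer side of the grid solves the problem for every rule with $2^{O(\min(p,q))}n\le2^{O(\sqrt n)}$ operations. Thus the exponent in (a) has the right order.

## Twists and the Lower Bound

### Twists

A *pair* is an ordered pair of distinct vertices on the same side. Pairs $(a,b)$ and $(c,d)$ on opposite sides are *linked* if

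$$P(a,c)+P(b,d)<P(a,d)+P(b,c).\tag{2}$$

In particular, $ac$ and $bd$ are then edges. Reversing both pairs preserves a link. Condition (1) says exactly that the orders *respect* every link, meaning that $a<b$ if and only if $c<d$. We will often use the following observation.

($*$) If $z$ is adjacent to $a$ and $b$, and $w$ is adjacent to $a$ but not to $b$, then $(a,b)$ is linked to $(w,z)$.

**Definition:** A *twist* is a sequence of pairs $(a_0,b_0),\dots,(a_L,b_L)=(b_0,a_0)$, each linked to the next, together with a closed walk $z_0,\dots,z_L=z_0$ in which $z_i$ is adjacent to $a_i$ and $b_i$. We call the $z_i$ *guards*.

The length $L$ is even, since $B$ is bipartite. A locally Monge rule has no twist, because the truth of $a_i<_{z_i}b_i$ would be the same for all $i$.

A *move* on a closed walk $w_0,\dots,w_L$ replaces one entry $w_i$, with $0<i<L$, by a common neighbor of $w_{i-1}$ and $w_{i+1}$. The walk is *contractible* if moves can make all its even-numbered entries equal to $w_0$. A twist is contractible if its walk of guards is.

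**Lemma 1** *If $B$ has a tripod, then it has a contractible twist.*

**Proof:** By ($*$), we can choose $e_i\in\{(x_i,o),(o,x_i)\}$ so that consecutive terms of

$$(y_1,y_2),\ e_1,\ (y_1,y_3),\ e_3,\ (y_2,y_3),\ e_2,\ (y_2,y_1)$$

are linked. Guard each $(y_j,y_k)$ by $o$, and guard $e_i$ by any $y_j$ adjacent to $x_i$. All even-numbered guards equal $o$. ■

### The Reduction

A twist lets a line of cells negate a binary choice. Its guards protect the two sides of the line. Contractibility lets us blend the guards into a checkerboard.

**Lemma 2** *If $B$ has a contractible twist, then the conclusions of Theorem 1(a) hold.*

**Proof:** Call a link *soft* if at least three of its four penalties are finite. We may assume that the first link of the twist is soft. If it is not, then $P(a_0,b_1)=\infty$, so $(a_0,b_0)$ has a soft link to $(z_0,b_1)$. We put these two pairs, with guards $z_0$ and $z_1$, at the front of the twist. It remains contractible. From now on we regard the vertices of the twist simply as treatments.

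*The layout.* Let $\Gamma$ be a graph with $N$ vertices and edges in total, and let $\alpha$ denote the independence number. Computing $\alpha(\Gamma)$ is NP-hard. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(N)}$ (Impagliazzo, Paturi and Zane 2001).

Draw the vertices of $\Gamma$ as disjoint segments of one grid row. Draw each edge using two columns and one row of its own. Garey, Johnson and Stockmeyer (1976) give a fixed planar gadget whose substitution for an edge crossing changes $\alpha$ by a fixed constant. Substituting it at all crossings gives a planar graph $\Gamma'$ for which $\alpha(\Gamma')-\alpha(\Gamma)$ is known.

After refining the drawing by a constant factor, we have $\Gamma'$ as a minor of a square grid of side $O(N)$. That is, its vertices $u$ are represented by disjoint trees $T_u$, and each edge $uv$ by a grid edge joining $T_u$ to $T_v$.

Stretch this grid by a large even constant, and add a margin of that width. Each grid edge in use becomes a straight *corridor* of cells. The cells of the stretched trees and of the corridors between them are called *free*. Color the cells even and odd as on a checkerboard, with the old grid vertices even.

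*The permitted treatments.* Give each even free cell the list $\{a_0,b_0\}$ and each odd free cell the list $\{a_1,b_1\}$. Fix every other cell to $z_1$ if it is even and to $z_0$ if it is odd. This is the *background*.

In the middle of each corridor that represents an edge of $\Gamma'$, install an *inverter* as follows. Use local coordinates in which the corridor is row $0$ and $(0,0)$ is even. Give cell $(i,0)$ the list $\{a_i,b_i\}$, for $0\le i\le L$.

By contractibility there are closed walks $w^0,\dots,w^J$, each one move from the previous one, such that $w^0$ is the walk of guards and $w^J$ alternates between $z_0$ and $z_1$. (Once the even entries equal $z_0$, further moves set the odd entries to $z_1$.) Extend each walk to all integer indices, using $z_0$ at even indices and $z_1$ at odd ones. For $0\le j\le J$, fix

$$\text{cell }(i,\pm(2j+1))\text{ to }w^j_i,\qquad \text{cell }(i,\pm(2j+2))\text{ to }w^j_{i+1}.$$

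These values agree with the background when $j=J$, and also outside columns $-1,\dots,L$. So we need apply them only in a box of constant size, for which the stretching leaves room.

Horizontally adjacent fixed cells carry consecutive entries of a walk. So do vertically adjacent cells in rows $2j+1$ and $2j+2$. In rows $2j+2$ and $2j+3$ we have $w^j_{i+1}$ and $w^{j+1}_i$. A move changes only one entry, so these are consecutive entries of $w^j$ or of $w^{j+1}$. Finally, rows $\pm1$ carry the guards. Hence every fixed cell is compatible with every listed treatment of its neighbors.

*The benefits.* A term that depends on only one cell can be added or canceled by adjusting that cell's benefits. In this way we cancel the penalties on all borders that involve a fixed cell.

Every border between free cells carries a link of the twist. Outside the inverters we always use the first link. For a link between $(a,b)$ and $(c,d)$, call the choices $ac$ and $bd$ *matched*. Let $\delta\in(0,\infty]$ be the difference between the two sides of (2). Fix a rational $\eta>0$ such that $2\eta\le\delta$ for every link of the twist.

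Subtracting constants from the two rows of a link makes both matched choices cost $0$. The two mismatches then cost $\delta$ in total. Adding $t$ to row $a$ and $-t$ to column $c$ transfers cost $t$ from one mismatch to the other. We can therefore make any such border *rigid*, with both mismatches costing at least $\eta$. If the link is soft, we can instead make it *one-way*: a finite mismatch costs $0$, and the other costs at least $\eta$.

For a free cell that is not in the interior of an inverter, write $x=0$ if it is even and takes $a_0$, or is odd and takes $a_1$. Otherwise write $x=1$. Matched borders outside the inverters preserve $x$. Since $(a_L,b_L)=(b_0,a_0)$, an inverter with all its borders matched turns $x$ into $1-x$.

In the corridor from $T_u$ to $T_v$, make one border between the inverter and $T_v$ one-way. Choose its parity so that the mismatch of cost $0$ has $x=1$ on the inverter's side and $x=0$ on the other. Make all remaining borders between free cells rigid. Given the values $x_u,x_v$ at its ends, this corridor can be filled at cost $0$ exactly when $x_u+x_v\le1$.

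Finally, in each tree $T_u$, give one cell an extra benefit $\eta$ for $x=1$.

*Correctness.* Up to a known additive constant, the best plan that obeys the lists has value $\eta\,\alpha(\Gamma')$. A maximum independent set clearly gives a plan of this value.

Conversely, take any feasible plan that obeys the lists, and let $S$ be the set of vertices whose extra benefit is collected. Delete from $S$ every vertex whose tree contains a border of positive cost. Then delete one end of each edge that remains inside $S$; the corridor of such an edge contains a border of positive cost. The result is independent. Each deletion is paid for by a different border of cost at least $\eta$, which proves the claim.

We enforce the lists by giving unlisted treatments the benefit $-M$, for a sufficiently large $M=O(n)$. All other numbers come from a fixed finite set of rationals, and $n=O(N^2)$. Both lower bounds follow. ■

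## Unrolling a Rule

Throughout this section, $B$ has no tripod. A *hole* is an induced cycle of length at least six. We show that a component with a hole has the shape of a circle, and can be unrolled into a line.

### Removing the Holes

**Lemma 3** *Let $K$ be a connected bipartite graph, possibly infinite, with no tripod. Let $H=h_0\cdots h_{m-1}$ be a shortest hole. Then every vertex has a neighbor on $H$. Moreover, there is a map $\pi:V(K)\to\mathbb Z_m$ with $\pi(h_i)=i$ such that:*

*(i) for every edge $uv$, the difference $\pi(v)-\pi(u)$ is congruent to an integer $\omega(u,v)\in[-2,2]$;*

*(ii) $\omega$ sums to zero along every closed walk of length four.*

**Proof:** Suppose that $v\notin H$ has at least two neighbors on $H$. They divide $H$ into arcs of even length. An arc of length $\ell\ge4$ forms a hole with $v$, so $\ell\ge m-2$. Hence either $v$ has exactly two neighbors on $H$, at distance two, or it is adjacent to every second vertex of $H$, say the even ones. The latter case gives the tripod

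$$(v;\,h_0,h_2,h_4;\,h_3,h_5,h_1)\ \text{ if }m=6,\qquad (h_2;\,v,h_1,h_3;\,h_6,h_4,h_0)\ \text{ if }m\ge8.$$

So if a vertex has neighbors on $H$, they form a set $\{h_i\}$ or $\{h_{i-1},h_{i+1}\}$. We call the vertex *thin at $i$* or *thick at $i$*, respectively, and give it $\pi=i$. The vertex $h_i$ is itself thick at $i$.

If some vertex has no neighbor on $H$, then by connectivity some such vertex $z$ is adjacent to a vertex $v$ that has one. Say $\pi(v)=0$. We obtain the tripod

$$(h_0;\,v,h_1,h_{-1};\,z,h_2,h_{-2})\ \text{ if $v$ is thin},\qquad (v;\,z,h_1,h_{-1};\,h_0,h_2,h_{-2})\ \text{ if $v$ is thick}.$$

Thus $\pi$ is defined everywhere.

The first of these two tripods also shows that if $v$ is thin at $0$, then a thin neighbor $z$ of $v$ must be at $\pm1$. Next let $u$ be thick at $i$. *Exchanging* $u$ for $h_i$ gives another shortest hole, to which the first paragraph applies. So for any neighbor of $u$, its neighbors on $H$ lie in $\{h_i,h_{i+2}\}$ or in $\{h_{i-2},h_i\}$. This proves (i). More precisely, $\omega=\pm1$ between vertices of the same type, and $\omega\in\{0,\pm2\}$ between vertices of different types.

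We also note a fact that holds for every shortest hole.

($\dagger$) A vertex thin at $i$ cannot have thick neighbors at both $i-2$ and $i+2$.

Otherwise, exchanging both of them into the hole would give that vertex three neighbors on a shortest hole.

Suppose that (ii) fails. The sum is a multiple of $m$, so after reversing the walk if necessary it is $6$ or $8$. Three consecutive steps equal to $2$ contradict ($\dagger$). Thus $m=6$, and the steps are $(2,2,1,1)$ or $(2,1,2,1)$ in cyclic order. In the first pattern, ($\dagger$) forces the vertex between the two steps of size $2$ to be thick.

In both patterns we can therefore name the vertices $u,v,t,w$, in order, so that $u$ is thick at $0$, $v$ is thin at $2$, $t$ is thin at $3$, and $w$ is thin at $4$ or thick at $5$. Exchange $u$ for $h_0$. For the new hole, $t$ is still thin at $3$, while its neighbors $v$ and $w$ are thick at $1$ and $5$. This contradicts ($\dagger$). ■

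Let $K$ be a component of $B$ with at least one edge. If $K$ has no hole, put $\hat K=K$. Otherwise, let $\hat K$ have the vertices $(v,k)$, where the *height* $k$ is an integer congruent to $\pi(v)$ modulo $m$. For each edge $uv$ of $K$, join $(u,k)$ to $(v,k+\omega(u,v))$.

Forgetting heights projects each neighborhood in $\hat K$ bijectively onto a neighborhood in $K$. Edges of $\hat K$ inherit their penalties, and non-edges have penalty $\infty$.

**Lemma 4** *The graph $\hat K$ is connected and has no tripod and no hole. Two vertices joined by a walk of length three have the same penalty as their projections.*

**Proof:** We may assume that $K$ has a hole. By Lemma 3(ii), two vertices joined by a walk of length three are adjacent exactly when their projections are. This gives the last statement. In a tripod, each $x_i$ is joined to each $y_j$ by such a walk through $o$. So a tripod in $\hat K$ would project to a tripod in $K$.

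The vertices $\hat h_k=(h_k,k)$, $k\in\mathbb Z$, form an infinite path, and every vertex has a neighbor on it. Hence $\hat K$ is connected and infinite. If it had a hole, then by Lemma 3 every vertex would have a neighbor on a shortest one. This is impossible, since all degrees are finite. ■

### Ordering the Unrolled Rule

A *piece* is a finite connected induced subgraph of some $\hat K$, with at least one edge. A *strong ordering* of a bipartite graph orders each side so that, whenever $a<b$, $c<d$ and $ad,bc$ are edges, $ac$ and $bd$ are also edges. We use one known theorem.

**Fact** (Hell and Huang 2004; see Gutin *et al.* 2008) *A finite bipartite graph has a strong ordering if it has no hole and no induced bipartite claw, net or tent.*

Each of these three graphs consists of a vertex adjacent to $y_1,y_2,y_3$, and three more vertices on its side. Their neighborhoods have the index sets $\{1\},\{2\},\{3\}$ in the claw, $\{1\},\{2\},\{1,2\}$ in the net, and $\{1\},\{1,3\},\{1,2\}$ in the tent. All three are tripods, so every piece has a strong ordering.

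Fix a piece $F$. Two vertices are *twins* if they have the same neighborhood in $F$. Choose a strong ordering $<$ in which each twin class is consecutive, by ordering one vertex from each class and then inserting the others.

The definition of a strong ordering, with connectivity, has the following standard consequences. Each neighborhood is an interval $[l(v),r(v)]$. The functions $l$ and $r$ are nondecreasing. Consecutive vertices have a common neighbor. Also, $<$ respects every link for which the right side of (2) is infinite.

A pair is *close* if its members have a common neighbor in $F$. A *class* is a connected component of the close pairs under links. A close pair $(a,b)$ is *ascending* if $a<b$ and $a,b$ are not twins.

**Lemma 5** *(i) If some pair is in the same class as its reverse, then $B$ has a contractible twist.*

*(ii) All ascending pairs lie in one class.*

*(iii) If $F$ is not complete bipartite, then every close pair that has a link lies in this class or in its reverse.*

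**Proof:** (i) Guard each close pair by its least common neighbor. Take two linked close pairs, and name their members so that $a<b$ and $c<d$. The link supplies two disjoint edges between them, so $bd$ is an edge by the strong ordering. The guards are $l(b)\le d$ and $l(d)\le b$. They are adjacent: this is immediate if either inequality is an equality, and otherwise follows from the strong ordering applied to the edges $l(d)d$ and $b\,l(b)$. So the guards of a chain from a pair to its reverse form a closed walk.

Every closed walk $w_0,\dots,w_L$ in $F$ is contractible. To see this, let $w_i$ be farthest from $w_0$, at distance $k+1\ge2$. Then $w_{i-1}$ and $w_{i+1}$ are at distance $k$. If they are distinct, take a shortest path between them whose inner vertices are at distance less than $k$. Together with $w_i$ it forms an induced cycle, which must have length four. Distinct or not, they therefore have a common neighbor at distance $k-1$, and we move $w_i$ there. Repeating this brings all entries within distance one of $w_0$.

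By Lemma 4, the chain and its guards project to a contractible twist in $B$.

(ii) By ($*$), an ascending pair is linked to an ascending pair on the other side. This link survives if a member of the first pair is replaced by a twin. So it suffices to treat one side, with one vertex from each twin class.

Let $a<b<c$ be such vertices, with $(a,b)$ and $(b,c)$ close. We claim that these two pairs are in the same class, and that this class contains $(a,c)$ if that pair is close.

If $(a,c)$ is not close, then $r(a)<l(c)$, and both of these vertices are adjacent to $b$. Both $(a,b)$ and $(b,c)$ are linked to $(r(a),l(c))$.

Otherwise, let $z$ be adjacent to $a$ and $c$, and hence to $b$. Let $w$ be adjacent to exactly one of $a,b$. If it is adjacent to $a$, then $w<l(b)\le l(c)$, so it is not adjacent to $c$. If it is adjacent to $b$, then $z\le r(a)<w\le r(b)\le r(c)$, so it is adjacent to $c$. By ($*$), the pairs $(a,b)$ and $(a,c)$ are linked to the same ordering of $\{w,z\}$. The symmetric argument connects $(b,c)$ with $(a,c)$.

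The claim puts all consecutive pairs in one class, and puts every ascending pair in the class of a consecutive one.

(iii) Only a pair of twins $(a,b)$ needs attention. Let it be linked to $(c,d)$. Then $c,d\in N(a)$, and $P(a,\cdot)-P(b,\cdot)$ is not constant on $N(a)$.

If $N(a)$ meets two twin classes, this function differs on some two vertices that are not twins. Then $(a,b)$ is linked to one ordering of those two vertices, as required. Otherwise $c$ and $d$ are twins. In that case $N(c)$ meets two twin classes, since $F$ is connected and not complete bipartite, and the same argument applies to $(c,d)$. ■

Call the rule *unrollable* if $B$ has no tripod and the two sides of every piece can be ordered so that its penalties are Monge.

**Lemma 6** *A rule with no contractible twist is unrollable. So is a rule with values in $\{0,\infty\}$ and no tripod.*

**Proof:** In the second case, a strong ordering already satisfies (1).

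In the first case there is no tripod, by Lemma 1. Fix a piece. By Lemma 5(i), no class is its own reverse. Choose one from each two mutually reverse classes, including the class of ascending pairs if there are any. Write $a\to b$ if $(a,b)$ is in a chosen class, or if it is not close and $a<b$. This orients every pair, and it agrees with $<$ except possibly on twins.

The orientation respects every link. If both pairs are close, this holds by construction. Otherwise the right side of (2) is infinite, neither pair consists of twins, and $<$ respects the link. Thus (1) holds whenever $a\to b$ and $c\to d$.

It remains to obtain linear orders. Call twins $a,b$ *alike* if $P(a,\cdot)-P(b,\cdot)$ is constant on their neighborhood. Keep one representative from each set of alike vertices.

A directed triangle $a\to b\to c\to a$ must lie within one twin class. For any $d\to e$ in its neighborhood, add the three inequalities (1). The two sums are identical and finite, so each inequality is an equality. Hence $a,b,c$ are alike.

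The representatives therefore contain no directed triangle, and $\to$ orders them linearly. Insert every other vertex next to its representative. Inequality (1) is unaffected by adding a constant to a row or column, so the resulting orders are Monge. ■

**Lemma 7** *An unrollable rule is locally Monge.*

**Proof:** If a component $K$ has no hole, restrict Monge orders of the piece $K$ to its neighborhoods.

Otherwise, let $\sigma$ be the automorphism of $\hat K$ that adds $m$ to every height. For each $z\in K$, let $\hat z$ be its copy with height in $[0,m)$. Choose a piece $F_1$ that contains $\hat h_0,\dots,\hat h_{m+2}$ and all vertices within distance two of the vertices $\hat z$. Choose a piece $F_2$ that contains $\sigma^{-1}F_1$, $F_1$ and $\sigma F_1$, and take Monge orders of $F_2$. Define $<_z$ by projecting the order of $N(\hat z)$.

We claim that a close pair of $F_1$ with a link in $F_1$ keeps its orientation under $\sigma^{\pm1}$. By Lemma 5(iii), a chain of links in $F_1$ connects it to $(\hat h_0,\hat h_2)$ or to the reverse of that pair. Apply $\sigma^{\pm1}$ to this chain. The pairs $(\hat h_0,\hat h_2)$ and $(\hat h_{\pm m},\hat h_{\pm m+2})$ have the same orientation, because $(\hat h_k,\hat h_{k+2})$ is linked to $(\hat h_{k+1},\hat h_{k+3})$ for every $k$. This proves the claim.

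Now let $zz'$ be an edge, and take linked pairs in $N(z)$ and $N(z')$. Lift them to pairs $e$ in $N(\hat z)$ and $e'$ in $N(\hat z')$. The vertex $\hat z$ is adjacent to $\sigma^j\hat z'$ for some $|j|\le1$. By Lemma 4, $e$ is linked to $\sigma^je'$. Also, $e'$ is linked to $\sigma^{-j}e$ within $F_1$, so the claim applies to $e'$. Hence $e$, $\sigma^je'$ and $e'$ have the same orientation, and $<_z$ and $<_{z'}$ respect the link. ■

## Minimum Cuts

**Lemma 8** *For an unrollable rule, the conclusion of Theorem 1(b) holds.*

**Proof:** Let even cells use one side of $B$ and odd cells the other. A feasible plan then maps $G$ into a single component $K$, sending edges to edges. We solve one problem for each component and keep the best answer.

Fix a piece that contains a copy of every vertex of $K$. Let $F$ be the piece formed by all vertices within distance $p+q$ of it. Heights change by at most two along an edge, so $F$ has $O(p+q)$ vertices and edges.

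Every feasible plan in $K$ lifts to $F$. This is trivial if $\hat K=K$. Otherwise, lift one cell into the fixed piece, and determine the other heights by summing $\omega$ along paths. By Lemma 3(ii), the sum around each unit square of $G$ is zero. Since the grid is complete, the heights do not depend on the paths. Conversely, every feasible plan in $F$ projects to one in $K$ of equal value. So it suffices to optimize over $F$.

Number each side of $F$ by $1,2,\dots$ in a Monge order. This is also a strong ordering, and we now take $l$ with respect to it. Let the binary variable $x_{v,k}$ indicate that cell $v$ receives a vertex numbered at least $k$. Thus $x_{v,1}=1$ and $x_{v,k+1}\le x_{v,k}$. Every function of one cell is affine in these variables.

Vertices $i$ and $j$ on opposite sides are adjacent exactly when $j\ge l(i)$ and $i\ge l(j)$. Since $l$ is nondecreasing, feasibility amounts to $x_{u,k}\le x_{v,l(k)}$ for all $k$ and all ordered pairs of adjacent cells $u,v$.

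Put

$$\delta_{st}=P(s-1,t)+P(s,t-1)-P(s-1,t-1)-P(s,t)\ \ge0$$

if these four entries exist and are finite, and put $\delta_{st}=0$ otherwise. Let

$$Q(i,j)=P(i,j)+\sum_{s\le i,\ t\le j}\delta_{st}.$$

The mixed differences of $Q$ vanish on every finite $2\times2$ block of consecutive rows and columns. So $Q(i,j)-Q(i-1,j)$ is constant on the interval $N(i)\cap N(i-1)$. Call this constant $\beta_i-\beta_{i-1}$, with $\beta_1=0$. Then $Q(i,j)-\beta_i$ has a constant value $\gamma_j$ on the interval $N(j)$.

Hence, when an even cell $u$ receives $i$ and an adjacent cell $v$ receives a compatible $j$,

$$P(i,j)=\beta_i+\gamma_j-\sum_{s,t}\delta_{st}\,x_{u,s}\,x_{v,t}.$$

Write $-xx'=x(1-x')-x$. The negated objective becomes an affine function plus nonnegative multiples of terms $x(1-x')$.

Create a node for each variable, with the value $1$ meaning the source side. Each term $x(1-x')$ is an arc, and each constraint $x\le x'$ is an arc of infinite capacity. The affine part gives arcs at the source and sink. As $\delta_{st}$ is nonzero only on edges of $F$, the network has $O(n(p+q))$ nodes and arcs. ■

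**Proof of Theorem 1:** We have shown that

$$\text{locally Monge}\Rightarrow\text{no twist}\Rightarrow\text{no contractible twist}\Rightarrow\text{unrollable}\Rightarrow\text{locally Monge}.$$

So these four conditions are equivalent, and (a) and (b) follow from Lemmas 2 and 8.

For (c), form a graph on the triples $(a,b,z)$ with $a,b$ distinct neighbors of $z$. Join two triples if their pairs are linked and their guards are adjacent. A twist exists exactly when some $(a,b,z)$ is connected to $(b,a,z)$, which can be tested in polynomial time. The statement about tripods follows from Lemmas 1 and 6. ■

## Exact Thresholds for the Scheduling Problems

In this section, *tractable* and *hard* refer to the conclusions of Theorem 1(b) and 1(a), respectively.

### Problems 1 and 2

**Corollary 1** *On complete grids, Problem 1 is tractable for $T\le3g$ and hard for $T>3g$. Problem 2 is tractable for $R<4g$ and hard for $R\ge4g$.*

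**Proof:** If $T>3g$ or $R\ge4g$, the periods $1,\ g+1,\ 2g+1,\ 3g+1$ are pairwise compatible. No period is compatible with itself. Taking one of them as $o$ and the others as $x_i=y_i$ gives a tripod.

Let $R<4g$, and suppose that there is a tripod. Every neighborhood is a circular arc of $R-2g+1\le2g$ residues, and its complement is an arc of $2g-1$ residues. Number $y_1,y_2,y_3$ in order along $N(o)$. Then $N(x_2)$ or its complement lies strictly between $y_1$ and $y_3$. The first is impossible because $|N(x_2)|=|N(o)|$. The second would give $|N(o)|\ge2g+1$.

Finally, the rule of Problem 1 is the restriction to $\{1,\dots,T\}$ of the rule of Problem 2 with $R=T+g-1$. So it has no tripod when $T\le3g$. ■

### Two Relaxations

**Corollary 2** *In Problem 1, allow the extra treatment $\varnothing$ of never cutting a cell, compatible with every treatment. The problem is then tractable for $T\le\max(2,g)$ and hard otherwise.*

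**Proof:** The vertices $y_i$ of a tripod have distinct neighborhoods. For $T\le g$ only two neighborhoods occur on each side, so there is no tripod. For $T=2$ and $g=1$, the $y_i$ would be $\varnothing,1,2$. But every treatment is compatible with $\varnothing$ and with some period, so none singles out $\varnothing$.

In the remaining cases we have the tripod $(\varnothing;\,1,2,3;\,1,2,3)$ if $g=1$, and $(\varnothing;\,1,g+1,\varnothing;\,1,g+1,2)$ if $g\ge2$. ■

Hochbaum and Pathria recommended replacing prohibitions by penalties, and showed that this preserves tractability in their two-treatment model. With three treatments it need not.

**Corollary 3** *Take the tractable case $T=3$, $g=1$ of Problem 1. If adjacent cells may be cut in the same period at a fixed finite positive penalty, the problem becomes hard.*

**Proof:** The pairs $(1,2),(2,3),(3,1),(1,2),(2,1)$, on alternating sides and all guarded by treatment $1$, form a twist. ■

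## Concluding Remarks

On a complete grid, every symmetric rule either yields to minimum cuts or is NP-hard. We comment on the two assumptions.

1. *The grid is complete.* Lemma 8 needs only a connected bipartite adjacency graph in which every cycle is a signed sum of four-cycles. The diameter then replaces $p+q$. A single lake can destroy this property, as the appendix shows. With arbitrarily many missing cells, three periods are already NP-hard (Demange and de Werra 2013).

2. *The rule is symmetric.* Suppose that eastern and northern neighbors may have separate tables, not necessarily symmetric. Then no algorithm can recognize the polynomially solvable cases, unless $\mathsf P=\mathsf{NP}$.

   To see this, take a finite set of Wang tiles. Let a treatment consist of a tile and one of four periods, and require neighbors to have matching tiles and different periods. If the tiles tile the plane, the problem is NP-hard by Corollary 1. If they do not, then by compactness they fail to tile some $k\times k$ square. Every feasible instance then has $\min(p,q)<k$, and dynamic programming takes polynomial time. Whether a tile set tiles the plane is undecidable (Berger 1966).

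We leave open the corresponding classification for hexagonal cells.

## Appendix. A Numerical Example of Unrolling

For $T=3$ and $g=1$, the graph $B$ is a six-cycle, and it unrolls to the integer line. A feasible plan becomes a table of heights, congruent to the periods modulo $3$, in which neighbors differ by one:

$$\begin{matrix}1&2&3\\2&3&1\\1&2&3\end{matrix}\qquad\longrightarrow\qquad\begin{matrix}1&2&3\\2&3&4\\1&2&3\end{matrix}$$

If the central cell is a lake, the eight cells around it may be cut in the periods $1,2,3,1,2,3,1,2$. This plan is feasible. Its height rises by six in one circuit of the lake, so it has no lift.
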